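\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\goal}{\mathit{goal}}
\newcommand{\comp}{\mathit{comp}}
\newcommand{\LF}{\mathit{LF}}
\newcommand{\cl}{\mathrm{cl}}

\title{Subexponential Translations of Fuzzy Answer Set Programs Need Nearly Quadratically Many Propagation Steps\\ in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fuzzy answer set program with t-norms in its rule bodies can be translated to fuzzy logic by means of loop formulas, of which there may be exponentially many, or by a short encoding that ranks the atoms. For a program of size $m$, propagation of bounds refutes a loop without external support in $O(m)$ steps under the first translation and in $O(m^2)$ steps under the second. We prove, without complexity assumptions, that no translation has both advantages. Translations of size $2^{m^{o(1)}}$ need $m^{2-o(1)}$ steps in the worst case. For fixed $0<\varepsilon\le1$, getting down to $m^{2-\varepsilon}$ steps takes size more than $2^{m^{\varepsilon/27}}$. The translation may use arbitrary auxiliary atoms and connectives and infinitely many truth degrees, and the steps may be chosen with full knowledge of the loop. The restriction is that each step infers a bound on a subformula of the translation from at most six earlier bounds. The result also applies to classical programs and to bound tightening in mixed integer programming.
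\end{abstract}

\section{Introduction}

Answer set programming (ASP) describes a search problem by rules whose stable models \cite{GL88} are its solutions. Fuzzy answer set programming (FASP) lets atoms take degrees in $[0,1]$, so that continuous problems can be described in the same way \cite{VDV07}. In both settings one would like to leave the search to an existing solver for the underlying logic. The obstacle is formed by loops, sets of atoms that can support each other in a circle.

Janssen, Schockaert, Vermeir and De Cock \cite{JSVD12} overcame this obstacle for programs whose bodies are built from t-norms, by extending the loop formulas of Lin and Zhao \cite{LZ04} to fuzzy logic. Their translation can be exponentially large, so their procedure generates loop formulas on demand. An alternative is to attach a numerical rank to each atom and to require that support comes from atoms of earlier rank \cite{Jan06,Nie08,AP15}. This gives a small theory, which can be written down once. It is, however, slower to reason with. When a loop has lost its external support, its loop formula reveals this in one pass over the rules. With ranks, bounds travel around the loop, improving slightly on every pass, until they run out of range.

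One may hope that a better encoding would be both small and fast. Fuzzy logic leaves much room for such an encoding, because a single auxiliary atom can carry unboundedly many different bounds. In this paper we show that the hope is unfounded. Our contributions are the following.

\begin{enumerate}
\item We measure a translation by the number of steps it needs to refute a loop whose external rules are disabled. A step may be any valid inference of a bound on a subformula from at most six earlier bounds. Only the shortest refutation counts, so lower bounds hold for every order of propagation.
\item For all large $\lambda$ and all $m$ with $\lambda^{15}\le m\le2^\lambda$, we construct a program of size at most $m$ for which every translation of size at most $2^\lambda$ needs more than $m^2/\lambda^{26}$ steps on some loop (Theorem~\ref{thm:main}). The construction works for every t-norm and negator.
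\item It follows that rank encodings of linear size already achieve the optimal worst-case number of steps, up to a factor $m^{o(1)}$, among all translations of size $2^{m^{o(1)}}$. Any polynomial improvement requires size $2^{m^{\Omega(1)}}$ (Corollary~\ref{cor:main}).
\end{enumerate}

Lifschitz and Razborov \cite{LR06} explained the large number of loop formulas by a superpolynomial lower bound that assumes $\mathrm{P}\not\subseteq\mathrm{NC}^1/\mathrm{poly}$ and forbids auxiliary atoms. For translations that propagate as quickly as loop formulas do, our bound is exponential and needs neither hypothesis.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:trans} defines refutations and analyses the two known translations. The hard programs are constructed in Section~\ref{sec:prog}. Section~\ref{sec:transfer} shows how a bound derived for one loop can be transferred to other loops, and Section~\ref{sec:lower} uses this to prove the lower bound. Its scope is discussed in Section~\ref{sec:disc}, followed by related work in Section~\ref{sec:related} and conclusions in Section~\ref{sec:concl}.

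\section{Preliminaries}\label{sec:prelim}

We use the setting of \cite{JSVD12}. The letters $\T$, $\N$ and $\I$ stand for a left-continuous t-norm, a negator and a residual implicator. Thus $\T(x,y)\le\min(x,y)$, and $\I(x,y)=1$ iff $x\le y$. The \L ukasiewicz connectives are $\T_l(x,y)=\max(0,x+y-1)$, $\N_l(x)=1-x$ and $\I_l(x,y)=\min(1,1-x+y)$. The G\"odel negator $\N_m$ maps $0$ to $1$ and all other degrees to $0$. A model of a fuzzy theory gives each of its formulas the value $1$. We put $\max\emptyset=0$ and $\min\emptyset=1$, and read connectives with many arguments as nested binary ones.

A \textbf{program} $P$ is a finite set of rules $r\colon a\gets\T(b_1,\dots,b_n)$. The head $a$ is an atom or a constant, and each $b_i$ is an atom, a negated atom or a constant. We write $B(r)$ for the body, $B^+(r)$ for its set of unnegated atoms, and $P_a$ for the set of rules with head $a$. The \textbf{size} of $P$ is its number of occurrences of atoms and constants.

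An interpretation $I$ is a model of $P$ if every head is at least as true as its body. A set $U$ of atoms is \textbf{unfounded} if there are no $u\in U$ and $r\in P_u$ with $B^+(r)\cap U=\emptyset$, $I(B(r))\ge I(u)$ and $I(B(r))>0$. An \textbf{answer set} is a model that vanishes on every unfounded set. Equivalently, it is a model $I$ that is the least fixpoint of the rules after their negated atoms have been evaluated in $I$ \cite[Proposition~1]{JSVD12}. We call it \textbf{crisp} if all its values are $0$ or $1$.

The dependency graph has an edge from $a$ to $b$ if $b\in B^+(r)$ for some $r\in P_a$. A \textbf{loop} is a nonempty set $L$ of atoms in which every atom reaches every atom by a nonempty path inside $L$. The set $R^-(L)$ of its \textbf{external rules} consists of the rules $r$ with head in $L$ and $B^+(r)\cap L=\emptyset$. Its \textbf{loop formula} is
\[
\I\Bigl(\max_{a\in L}a,\ \max_{r\in R^-(L)}B(r)\Bigr).
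\]
Let $\LF(P)$ be the set of all loop formulas. The completion $\comp(P)$ equates every atom $a$ with $\max_{r\in P_a}B(r)$ and asserts the rules with constant heads. The models of $\comp(P)\cup\LF(P)$ are exactly the answer sets of $P$ \cite[Propositions~4 and~5]{JSVD12}.

We also need two results from combinatorics. Logarithms have base $2$, and $[n]=\{1,\dots,n\}$. The first result is the spread lemma of Alweiss, Lovett, Wu and Zhang \cite{ALWZ21}, as sharpened in \cite{FKNP21,Rao20}. We use it in the form employed in \cite{LMMPZ22}.

\begin{lemma}\label{lem:spread}
There is a constant $C\ge1$ with the following property. Let $\mathcal S$ be a nonempty family of $k$-element subsets of a finite set, where $k\ge2$. Let $0<\eta\le1/2$ and $\kappa\ge C\log(k/\eta)$. If every set $\beta$ is contained in at most $\kappa^{-|\beta|}|\mathcal S|$ members of $\mathcal S$, then a uniformly random subset of the ground set contains a member of $\mathcal S$ with probability at least $1-\eta$.
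\end{lemma}

The second result concerns networks made of successive copies of $\{0,1\}^h$. An \textbf{$i$-step} links each word $p$ of one copy to two words of the next, namely $p$ and $p$ with bit $i$ flipped. A \textbf{straight step} links $p$ to $p$ only.

\begin{lemma}[Bene\v s; see \cite{Lei92}]\label{lem:benes}
In the network formed by the steps $1,\dots,h,h,\dots,1$, every partial injection from the first copy to the last can be realized by vertex-disjoint paths.
\end{lemma}

\section{Translations and Refutations}\label{sec:trans}

Since we are after a lower bound, we ask very little of a translation.

\begin{definition}[Translation]
A \textbf{translation} of $P$ consists of a set of \textbf{models} and a finite set of real-valued functions on the models, called \textbf{terms}. The atoms of $P$ must be among the terms, and every crisp answer set must agree with some model on these atoms. The \textbf{size} of the translation is its number of terms.
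\end{definition}

A fuzzy theory whose models restrict to the answer sets of $P$ is a translation, with its atoms and subformulas as terms. The definition places no limit on the connectives, on the set of truth degrees, or on the time needed to construct the theory.

\begin{definition}[Blocking]
A \textbf{bound} has the form $F\le\theta$ or $F\ge\theta$, with $F$ a term and $\theta\in\mathbb R$. A \textbf{blocking} of a loop $L$ consists of a bound $a\ge1$ for one $a\in L$, together with one bound for each $r\in R^-(L)$. The latter is either $b\le0$ for some $b\in B^+(r)$, or $b\ge1$ for some $b$ that is negated in $B(r)$.
\end{definition}

A blocking describes a situation in which a solver should backtrack: an atom of the loop is true, while all external bodies are false.

\begin{definition}[Refutation]
A \textbf{refutation} of a blocking is a sequence of \textbf{lines}, each a bound or $\bot$, that ends in $\bot$. Each line is either an \textbf{assumption}, i.e.\ a member of the blocking, or is inferred from at most six earlier lines, its \textbf{premises}. An inferred line must hold in every model in which its premises hold, where $\bot$ holds in no model. The \textbf{refutation length} of a translation is the least $T$ such that every blocking of every loop has a refutation with at most $T$ lines, or $\infty$ if there is no such $T$.
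\end{definition}

Ordinary propagation looks at one binary connective at a time. It tightens a bound using the lower and upper bounds on the two arguments and the result, and the fact that the formulas of the theory have value $1$. We call such steps \textbf{local}. They have at most six premises.

\begin{example}
Consider the rules $a\gets b$, $b\gets a$, $a\gets c$, $c\gets\N(d)$ and $d\gets\N(c)$. The loop $\{a,b\}$ has the blocking $\{a\ge1,\ c\le0\}$ and the loop formula $\I(\max(a,b),c)$. In a theory containing this formula, the lines $a\ge1$, $c\le0$, $\max(a,b)\ge1$, $\bot$ form a refutation.
\end{example}

\begin{proposition}\label{prop:lf}
If $P$ has size $m$, then $\comp(P)\cup\LF(P)$ has refutation length $O(m)$, using local steps only.
\end{proposition}
\begin{proof}
The assumptions give $B(r)\le0$ for each $r\in R^-(L)$, in a number of steps linear in the size of $r$. A further $O(m)$ steps give $\max_{r\in R^-(L)}B(r)\le0$ and $\max_{a\in L}a\ge1$, which contradict the loop formula.
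\end{proof}

The next translation is a version of the known rank encodings \cite{Nie08,AP15}. We include it to count its steps.

\begin{proposition}\label{prop:rank}
If $P$ has size $m$, there is a fuzzy theory of size $O(m)$ whose models restrict exactly to the answer sets of $P$ and whose refutation length is $O(m^2)$, using local steps only.
\end{proposition}
\begin{proof}
Let $P$ have $n$ atoms, and write $\nabla F=\N_m(\N_m(F))$. For $r\in P_a$, the formula
\[
t_r=\min\bigl(\nabla B(r),\ \N_m(\N_l(\I_l(a,B(r))))\bigr)
\]
has value $1$ if $B(r)>0$ and $B(r)\ge a$, and value $0$ otherwise. For each atom $a$, take a new atom $a'$ and add to $\comp(P)$ the formulas
\[
\I_l(a,\nabla a'),\qquad
\I_l\Bigl(a',\ \max_{r\in P_a}\min\bigl(t_r,\min_{b\in B^+(r)}\T_l(b',1-\tfrac1n)\bigr)\Bigr).
\]

Let $I$ be an answer set. No nonempty set of atoms of positive degree is unfounded. Hence these atoms can be listed as $a_1,a_2,\dots$ so that each has a rule $r$ with $t_r=1$ whose unnegated body atoms come earlier. Setting $a_i'=1-(i-1)/n$, and $a'=0$ for the other atoms, gives a model.

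Conversely, take a model and a loop $L$ whose largest degree $\mu$ is positive. Among the atoms $a\in L$ of degree $\mu$, choose one that maximizes $a'$. As $a'>0$, some $r\in P_a$ has $B(r)\ge\mu$ and $b'>a'$ for all $b\in B^+(r)$. These $b$ have degree at least $\mu$, so none is in $L$. Thus $r\in R^-(L)$ and the loop formula holds. The model therefore restricts to an answer set.

Given a blocking of $L$, we obtain $t_r\le0$ for all $r\in R^-(L)$ in $O(m)$ steps. If $b'\le\theta$ is known for all $b\in L$, then $O(m)$ steps give $b'\le\max(0,\theta-1/n)$ for all $b\in L$. Starting from $\theta=1$, we reach $0$ after $n$ passes. This contradicts $a\ge1$.
\end{proof}

\section{A Family of Hard Programs}\label{sec:prog}

In this section and the next two, $\lambda$ is a sufficiently large integer and $m$ is an integer with $\lambda^{15}\le m\le2^\lambda$. With $C$ as in Lemma~\ref{lem:spread}, and an integer $h\le\lambda$ to be chosen shortly, put
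\[
w=4\lambda,\quad s=6\lambda^2,\quad q=\lceil28C\lambda^2\rceil,\quad
\nu=2^h,\quad \ell=h+w,\quad J=(s+1)\ell+2h .
\]

We first build a circular network. A \textbf{switch} is a pair consisting of a \textbf{stage} in $\{0,\dots,J-1\}$ and a \textbf{position} in $\{0,1\}^h$. Links lead from each stage to the next, modulo $J$. Starting from stage $0$ there are $s+1$ segments, each consisting of the steps $1,\dots,h$ followed by $w$ straight steps. The remaining $2h$ steps form the network of Lemma~\ref{lem:benes} and lead back to stage $0$.

A \textbf{node} is a pair $(e,i)$, where $e$ is a switch and $i$ is an integer modulo $w+1$. It has the stage and position of $e$. Let $V$ be the set of nodes. Each $v\in V$ has $2q$ \textbf{node atoms} $[v,c,b]$, with $c\in[q]$ and $b\in\{0,1\}$. There is one further atom $\goal$.

\begin{definition}
Fix any t-norm $\T$ and negator $\N$. For every link from $e$ to $e'$, every $i$, and all node atoms $u$ of $(e',i)$, $u_1$ of $(e,i)$ and $u_2$ of $(e,i+1)$, the program $P_{m,\lambda}$ has the \textbf{link rule}
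\[
r\colon\ u\gets\T(g_r,u_1,u_2).
\]
For every node atom $u$ it has three more rules, of the forms
\[
r\colon\ u\gets g_r,\qquad r\colon\ \goal\gets\T(g_r,u),\qquad r\colon\ u\gets\T(g_r,\goal).
\]
We call the first two a \textbf{start rule} and an \textbf{exit rule}. Each of the above rules $r$ has its own \textbf{guard} $g_r$, which comes with the rules $g_r\gets\N(\bar g_r)$ and $\bar g_r\gets\N(g_r)$.
\end{definition}

Since $J=O(\lambda^3)$, the size is $O(J\nu wq^3)$, hence at most $c_0\lambda^{10}\nu$ for an absolute constant $c_0\ge1$. We let $\nu$ be the largest power of two with $c_0\lambda^{10}\nu\le m$. Then $h\le\lambda$, the size is at most $m$, and
\begin{equation}\label{eq:nu}
\nu=\Omega(m/\lambda^{10})=\Omega(\lambda^5).
\end{equation}

Every set $X$ of guarded rules determines a crisp answer set. In it the true guards are those of $X$, each $\bar g_r$ is the complement of $g_r$, and the remaining true atoms are those derivable with the rules of $X$.

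A \textbf{colouring} is a map $y\colon V\times[q]\to\{0,1\}$. The atom $[v,c,b]$ is \textbf{light} if $y(v,c)=b$, and \textbf{dark} otherwise. We identify $y$ with its set of light atoms. Let $L_y$ consist of $\goal$ and the dark atoms. It is a loop, because $\goal$ and each node atom depend on each other. It has the blocking
\[
A_y=\{\goal\ge1\}\cup\{g_r\le0\mid r\in R^-(L_y)\}.
\]

\section{Transferring Bounds Between Loops}\label{sec:transfer}

Fix a translation of $P_{m,\lambda}$ of size at most $2^\lambda$. Suppose that every $A_y$ has a refutation with at most $T$ lines, where $T\le m^2$. Fix one for each $y$, and pad it to exactly $T$ lines by repeating $\bot$. Write $F\ge\theta$ as $-F\le-\theta$, and $\bot$ as $0\le-1$. Then line $\tau$ of the refutation for $y$ has the form
\[
f_\tau(y)\le\theta_\tau(y),
\]
where $f_\tau(y)$ is one of at most $2^{\lambda+2}$ \textbf{signed terms}, the constant $0$ included. We call it line $\tau$ of $y$.

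A \textbf{selection} is a map $\sigma\colon V\to[q]$. It turns a colouring $y$ into the vector $y_\sigma\in\{0,1\}^V$ with $y_\sigma(v)=y(v,\sigma(v))$. We will show that, seen through a suitable selection, a line remembers only a few nodes of the colouring for which it was derived. The argument adapts methods from \cite{GGKS20,LMMPZ22}. All probabilities below refer to uniform distributions. We first carry Lemma~\ref{lem:spread} over to colourings.

\begin{lemma}\label{lem:signed}
Let $\mathcal S$ be a family of sets of node atoms, none of which contains a pair $[v,c,0],[v,c,1]$. A random colouring contains a member of $\mathcal S$ with at least the probability with which a random set of node atoms does.
\end{lemma}
\begin{proof}
Pass from the second distribution to the first one pair at a time, conditioning on all other pairs. The event is then certain, or impossible, or equivalent to the presence of one specified atom of the pair, or equivalent to the presence of at least one of the two. Its probability is unchanged in the first three cases, and rises from $3/4$ to $1$ in the last.
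\end{proof}

\begin{lemma}[Transfer]\label{lem:transfer}
There are a selection $\sigma$ and sets of colourings $\Omega_0\supseteq\Omega_1\supseteq\dots\supseteq\Omega_T$ with $\Pr[\Omega_T]\ge1-2^{-\lambda-2}$ such that the following holds. For every $\tau\in[T]$ and $y\in\Omega_\tau$ there is a set $D\subseteq V$ with $|D|\le w$ such that, for every $z\in\{0,1\}^V$ that agrees with $y_\sigma$ on $D$, some $y'\in\Omega_{\tau-1}$ satisfies
\[
y'_\sigma=z,\qquad f_\tau(y')=f_\tau(y),\qquad\theta_\tau(y')\le\theta_\tau(y).
\]
\end{lemma}
\begin{proof}
Put $\eta=2^{-6\lambda^2}$, and let $\Omega_0$ contain all colourings. For $y\in\Omega_{\tau-1}$ define
\[
U_\tau(y)=\{y'\in\Omega_{\tau-1}\mid f_\tau(y')=f_\tau(y),\ \theta_\tau(y')\le\theta_\tau(y)\}.
\]
For fixed $\tau$ and $f_\tau(y)$, these sets are linearly ordered by inclusion. Let $\Omega_\tau$ consist of those $y\in\Omega_{\tau-1}$ for which
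\begin{equation}\label{eq:dense}
\Pr_{y'}[\,y'\in U_\tau(y)\mid\alpha\subseteq y'\,]>\eta\qquad\text{for all }\alpha\subseteq y\text{ with }|\alpha|\le w .
\end{equation}

Fix $\tau$, a signed term $f$ and a set $\alpha$. Among the colourings with $f_\tau(y)=f$ that violate (\ref{eq:dense}) at $\alpha$, take one with the largest $\theta_\tau(y)$. All of them contain $\alpha$ and lie in its set $U_\tau(y)$, so together they have probability at most $2^{-|\alpha|}\eta$. The sum of $2^{-|\alpha|}$ over all possible $\alpha$ is at most $(q|V|+1)^w\le2^{4\lambda^2}$. There are at most $2^{3\lambda+2}$ pairs $(f,\tau)$. Hence
\[
1-\Pr[\Omega_T]\le2^{3\lambda+2+4\lambda^2}\eta\le2^{-\lambda-2}.
\]

Call $\sigma$ \emph{bad} for $(f,\tau)$ if some $y\in\Omega_\tau$ with $f_\tau(y)=f$ has no set $D$ as required. Since $2^{3\lambda+2}2^{-w}<1$, it suffices to show that the set $\Sigma$ of selections that are bad for a given $(f,\tau)$ has probability less than $2^{-w}$. Suppose not. For each $\sigma\in\Sigma$ fix a witness $y^\sigma$, and put
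\[
\hat\sigma=\{[v,\sigma(v),y^\sigma(v,\sigma(v))]\mid v\in V\}\subseteq y^\sigma .
\]
Let $\alpha$ be an inclusion-maximal set of node atoms for which $\Sigma'=\{\sigma\in\Sigma\mid\alpha\subseteq\hat\sigma\}$ satisfies
\[
|\Sigma'|\ge(2/q)^{|\alpha|}|\Sigma| .
\]
Such a set exists, since the empty set qualifies. The atoms of $\alpha$ belong to distinct nodes; let $D$ be the set of these nodes. All selections in $\Sigma'$ agree on $D$. Therefore $(2/q)^{|\alpha|}2^{-w}\le q^{-|\alpha|}$, which gives $|D|=|\alpha|\le w$.

For $\sigma\in\Sigma'$, the set $D$ fails for $y^\sigma$. So there is a vector $z^\sigma$ that agrees with $(y^\sigma)_\sigma$ on $D$ and differs from $y'_\sigma$ for all $y'\in U_\tau(y^\sigma)$. Put
\[
\pi_\sigma=\{[v,\sigma(v),z^\sigma(v)]\mid v\in V\setminus D\}.
\]
Then no member of $U_\tau(y^\sigma)$ contains $\alpha\cup\pi_\sigma$. Let $U$ be the smallest of the sets $U_\tau(y^\sigma)$ with $\sigma\in\Sigma'$. No member of $U$ contains $\alpha\cup\pi_\sigma$ for any $\sigma\in\Sigma'$.

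The sets $\pi_\sigma$ are distinct. Let $\beta$ be a nonempty subset of one of them. If $\beta\subseteq\pi_\sigma$, then $\hat\sigma$ contains one of the $2^{|\beta|}$ sets $\beta'$ obtained by choosing the third components of the atoms of $\beta$ freely. By maximality of $\alpha$, each $\beta'$ lies in $\hat\sigma$ for fewer than
\[
(2/q)^{|\alpha|+|\beta|}|\Sigma|\le(2/q)^{|\beta|}|\Sigma'|
\]
selections $\sigma\in\Sigma'$. Thus $\beta$ lies in at most $(4/q)^{|\beta|}|\Sigma'|$ of the sets $\pi_\sigma$.

We have $q/4\ge7C\lambda^2\ge C\log(|V|/\eta)$. By Lemmas~\ref{lem:spread} and~\ref{lem:signed}, a random colouring $y'$ contains some $\pi_\sigma$ with probability at least $1-\eta$. This event concerns only nodes outside $D$, so it is independent of $\alpha\subseteq y'$. Hence $\Pr[y'\in U\mid\alpha\subseteq y']\le\eta$. But $U=U_\tau(y^\sigma)$ for some $y^\sigma\in\Omega_\tau$ that contains $\alpha$, contradicting (\ref{eq:dense}).
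\end{proof}

From now on we fix $\sigma$ and the sets $\Omega_\tau$. For each $y\in\Omega_\tau$ we also fix a set $D(y,\tau)$ as in the lemma, the \textbf{memory} of line $\tau$ of $y$.

\section{The Lower Bound}\label{sec:lower}

We will choose an answer set in which $\goal$ is derived along a ribbon that winds through the network many times. In a model extending this answer set, every refutation ends with a false line. Following false premises backwards leads to a rule at which the ribbon enters the loop. Before that rule is reached, we use Lemma~\ref{lem:transfer} to move to the refutation of another loop. The ribbon enters the new loop at an earlier point, which the new refutation ignores for many lines. Repeating this shows that $T$ is large.

\subsection{Walks}

A \textbf{route} is a path through the $s+1$ segments, from stage $0$ to stage $(s+1)\ell$. It is determined by its positions $p_0,\dots,p_{s+1}$ at the stages $0,\ell,\dots,(s+1)\ell$, and these can be chosen freely. For $j\ge1$, it has position $p_j$ at all stages from $j\ell-w$ to $j\ell$.

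Put $K=\lfloor\nu/(2J)\rfloor$. A random route has a uniformly distributed position at each stage. By a union bound, at least half of the $\nu^{s+2}$ routes are disjoint from any $K-1$ given routes.

Take $K$ pairwise disjoint routes, and write $p_{\rho,j}$ for the positions of route $\rho$. By Lemma~\ref{lem:benes}, the end of route $\rho$ can be joined to the start of route $\rho+1$, for all $\rho<K$, by disjoint paths through the last $2h$ steps. We fix a way of doing this that depends only on the endpoints of the routes. The result is a path $e_0,\dots,e_E$ without repeated switches, which we call a \textbf{walk}.

\textbf{Layer} $k$ of the walk consists of the $w+1$ nodes $(e_k,i)$. Layers with larger index are said to lie above. For $k\ge1$, the \textbf{parents} of $(e_k,i)$ are $(e_{k-1},i)$ and $(e_{k-1},i+1)$. The \textbf{window} $W_\rho$ consists of the layers of route $\rho$ other than its first and last. For $j\in[s]$, the layer $k_{\rho,j}=(\rho-1)J+j\ell$ lies in $W_\rho$, and the $w$ layers directly below it have position $p_{\rho,j}$.

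For a set $A$ of nodes of the walk, let $\cl(A)$ be its least superset that contains a node whenever it contains both parents. The ribbon is wide enough for small sets to have only nearby consequences.

\begin{lemma}\label{lem:closure}
Let $|A|\le w$ and $k>w$. If $A$ has no node in the layers $k-w,\dots,k-1$, then $\cl(A)$ has no node in layer $k-1$.
\end{lemma}
\begin{proof}
Let $a_t$ and $c_t$ count the nodes of $A$ and of $\cl(A)$ in layer $t$. A proper subset of a cycle with $c\ge1$ elements contains at most $c-1$ consecutive pairs. Hence $c_{t-1}\le w$ implies $c_t\le\max(c_{t-1}-1,0)+a_t$. By induction, $c_t\le a_0+\dots+a_t\le w$ for all $t$. In each of the $w$ given layers the count decreases, unless it is already $0$.
\end{proof}

Along with the walk we choose a vector $x\in\{0,1\}^V$. The \textbf{chosen atom} of a node $v$ is $[v,\sigma(v),x(v)]$. For $z\in\{0,1\}^V$, call $v$ \textbf{light in} $z$ if $z(v)=x(v)$, and \textbf{dark in} $z$ otherwise. Thus $v$ is light in $y_\sigma$ iff its chosen atom is light in $y$.

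Let $X$ consist of the following rules on chosen atoms: the start rules for layer $0$, the link rules that derive each other node of the walk from its parents, and the exit rule for $(e_E,0)$. The crisp answer set determined by $X$ makes $\goal$ true. Fix a model $M$ of the translation that agrees with it. A line is \textbf{false} if it does not hold in $M$. Every false line that is not an assumption has a false premise.

\begin{definition}
For $1\le k\le E$, a vector $z\in\{0,1\}^V$ is \textbf{$k$-admissible} if all nodes in layers below $k$ are light, all nodes in layer $E$ are dark, and every node in a layer above $k$ that has two light parents is light.
\end{definition}

\begin{lemma}\label{lem:false}
If $y_\sigma$ is $k$-admissible, then every false member of $A_y$ has the form $g_r\le0$, where $r$ is a link rule for the link from $e_{k-1}$ to $e_k$.
\end{lemma}
\begin{proof}
The bound $\goal\ge1$ holds in $M$, so a false member is $g_r\le0$ with $r\in X\cap R^-(L_y)$. The start rules of $X$ have light heads, and its exit rule has a dark body atom. Hence $r$ is a link rule whose head is a dark node with two light parents. Such a node lies in layer $k$.
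\end{proof}

\subsection{Choosing the Walk}

A \textbf{state} is a tuple $(f,\tau,\gamma,\rho)$, where $f$ is a signed term, $\tau\in[T]$, $\rho\in[K]$, and $\gamma\colon D\to\{0,1\}$ for some $D\subseteq V$ with $|D|\le w$. The set of states does not depend on the walk or on $x$. Its cardinality is at most
\begin{equation}\label{eq:states}
2^{\lambda+2}\cdot2^{2\lambda}\cdot(2|V|+1)^w\cdot2^\lambda\le2^{5\lambda^2}.
\end{equation}

Given a walk and $x$, each state defines vectors $z_1,\dots,z_s\in\{0,1\}^V$. Let $A$ be the set of nodes $v\in D$ that lie in layers above $W_\rho$ and satisfy $\gamma(v)=x(v)$. The value $z_j(v)$ is given by the first of the following clauses that applies.
\begin{enumerate}
\item If $v\in D$, then $z_j(v)=\gamma(v)$.
\item If $v$ is in a layer below $W_\rho$, it is light.
\item If $v$ is in a layer above $W_\rho$, it is light iff $v\in\cl(A)$.
\item Otherwise, $v$ is light iff its stage is less than $j\ell$.
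\end{enumerate}
The last clause treats the nodes of $W_\rho$ in the same way as the nodes off the walk. Consequently \emph{the vectors $z_j$ do not depend on $p_{\rho,1},\dots,p_{\rho,s}$}.

Among the colourings $y\in\Omega_{\tau-1}$ with $y_\sigma=z_j$ and $f_\tau(y)=f$, let $y_j$ be one that minimizes $\theta_\tau(y)$, with ties broken by a fixed order. The state is \textbf{complete} if $y_j$ exists for every $j\in[s]$.

Put $\Delta=\lfloor\nu/(12w)\rfloor$. For $y\in\Omega_{\tau-1}$, we collect in a set $Z(y,\tau)\subseteq\{0,1\}^h$ the positions to which the refutation for $y$ pays attention just before line $\tau$. Each line $t$ of $y$ with $\tau-\Delta<t\le\tau$ contributes as follows.
\begin{itemize}
\item If it is inferred, it contributes the positions of the nodes in $D(y,t')$, for each of its premises $t'$. These memories are defined because $t'\le\tau-1$.
\item If it is an assumption $g_r\le0$ for a link rule $r$, it contributes the position of the switch at which the link starts.
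\end{itemize}
Other lines contribute nothing. Thus $|Z(y,\tau)|\le6w\Delta\le\nu/2$.

\begin{lemma}\label{lem:walk}
The walk and $x$ can be chosen so that
\begin{enumerate}
\item[(a)] every complete state $(f,\tau,\gamma,\rho)$ has an index $j\in[s]$ with $p_{\rho,j}\notin Z(y_j,\tau)$, and
\item[(b)] the state $(0,T,\emptyset,K)$ is complete.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $x$ uniformly. Independently, choose the routes uniformly among all $K$-tuples of disjoint routes.

Fix a state $(f,\tau,\gamma,\rho)$, and condition on $x$ and on all routes other than route $\rho$. This route is then uniform on a set of at least $\nu^{s+2}/2$ routes. Its two endpoints determine all $z_j$. Hence they determine whether the state is complete and, if it is, all sets $Z(y_j,\tau)$. So at most $\nu^2(\nu/2)^s$ routes make (a) fail at this state, and this happens with probability at most $2^{1-s}$. By (\ref{eq:states}), (a) fails with probability at most $2^{1-\lambda^2}\le1/4$.

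For (b), condition on the walk instead. As $\gamma$ is empty, each $z_j$ is obtained from $x$ by flipping a fixed set of coordinates, so it is uniform. The image of $\Omega_{T-1}$ under $y\mapsto y_\sigma$ has probability at least $1-2^{-\lambda-2}$, and $f_T(y)=0$ for all $y$. Hence (b) fails with probability at most $s2^{-\lambda-2}\le1/4$.
\end{proof}

\subsection{Following False Lines}

Fix a walk and $x$ as in Lemma~\ref{lem:walk}, and with them the model $M$. A complete state $(f,\tau,\gamma,\rho)$ is \textbf{active} if, for every $j\in[s]$, the vector $z_j$ is $k_{\rho,j}$-admissible and line $\tau$ of $y_j$ is false.

\begin{lemma}\label{lem:step}
If $(f,\tau,\gamma,\rho)$ is active and $\rho>w+1$, there is an active state $(f',\tau',\gamma',\rho')$ with $\tau'\le\tau-\Delta$ and $\rho'\ge\rho-w-1$.
\end{lemma}
\begin{proof}
Take $j$ as in Lemma~\ref{lem:walk}(a), and put $y=y_j$, $z=z_j$ and $k=k_{\rho,j}$.

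No line $t$ of $y$ with $\tau-\Delta<t\le\tau$ is a false assumption. By Lemma~\ref{lem:false}, such a line would put the position of $e_{k-1}$, which is $p_{\rho,j}$, into $Z(y,\tau)$. So we can start from the false line $\tau$ and keep passing to a false premise until we first reach a line $\tau'\le\tau-\Delta$. We have $y\in\Omega_{\tau-1}\subseteq\Omega_{\tau'}$. Let $D=D(y,\tau')$. Line $\tau'$ is a premise of a line in the above range, so the positions of all nodes of $D$ lie in $Z(y,\tau)$. In particular,
\begin{equation}\label{eq:gap}
D\text{ has no node in the layers }k-w,\dots,k-1 .
\end{equation}

As $|D|\le w$, there is a $\rho'$ with $\rho-w-1\le\rho'<\rho$ such that $W_{\rho'}$ contains no node of $D$. Let $f'=f_{\tau'}(y)$, and let $\gamma'$ be the restriction of $z$ to $D$. Write $z'_i$ and $y'_i$, for $i\in[s]$, for the vectors and colourings of the state $(f',\tau',\gamma',\rho')$.

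Each $z'_i$ agrees with $y_\sigma=z$ on $D$. By Lemma~\ref{lem:transfer}, $y'_i$ exists and $\theta_{\tau'}(y'_i)\le\theta_{\tau'}(y)$. The value of $f'$ in $M$ exceeds $\theta_{\tau'}(y)$, so line $\tau'$ of $y'_i$ is false.

It remains to show that $z'_i$ is $k_{\rho',i}$-admissible. Let $A$ be the set of nodes of $D$ that lie above $W_{\rho'}$ and are light in $z$. We claim that all nodes of $\cl(A)$ are light in $z$. Below layer $k$ this holds because $z$ is $k$-admissible. By (\ref{eq:gap}) and Lemma~\ref{lem:closure}, $\cl(A)$ misses layer $k-1$, so its nodes in layer $k$ belong to $A$. Above layer $k$ the claim follows by induction, since there a node with two light parents is light.

The claim gives $\cl(A)\cap D=A$. Hence the light nodes of $z'_i$ above $W_{\rho'}$ are exactly those of $\cl(A)$. None of them is in layer $E$, which is dark in $z$. All nodes in layers below $W_{\rho'}$ are light in $z'_i$; for those in $D$, this is because they are light in $z$. Inside $W_{\rho'}$, the layers below $k_{\rho',i}$ are light and the others are dark. Finally, take a node above layer $k_{\rho',i}$ with two light parents. The parents must lie above $W_{\rho'}$, hence in $\cl(A)$. So the node is in $\cl(A)$ and is light.
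\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is a constant $\lambda_0$ such that the following holds for all integers $\lambda\ge\lambda_0$ and $m$ with $\lambda^{15}\le m\le2^\lambda$, and for every t-norm and negator. The program $P_{m,\lambda}$ has size at most $m$. In every translation of it of size at most $2^\lambda$, some blocking $A_y$ has no refutation with at most $m^2/\lambda^{26}$ lines.
\end{theorem}
\begin{proof}
Suppose that all $A_y$ have refutations with at most $T\le m^2$ lines, and make the choices described above. The state $(0,T,\emptyset,K)$ is complete by Lemma~\ref{lem:walk}(b). Its vector $z_j$ is light on the layers below $k_{K,j}$ and dark on all other layers, and line $T$ of every refutation is $\bot$. So this state is active.

Starting from it, we can apply Lemma~\ref{lem:step} at least $\lfloor(K-1)/(w+1)\rfloor$ times. Each application lowers the line number by at least $\Delta$. We have $\Delta=\Omega(\nu/\lambda)$ and $K=\Omega(\nu/\lambda^3)$, and $K=\Omega(\lambda^2)$ by (\ref{eq:nu}). Therefore
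\[
T\ge\Delta\Bigl\lfloor\frac{K-1}{w+1}\Bigr\rfloor=\Omega\Bigl(\frac{\nu^2}{\lambda^5}\Bigr)=\Omega\Bigl(\frac{m^2}{\lambda^{25}}\Bigr).
\]
The implied constants are absolute, so $T>m^2/\lambda^{26}$ for large $\lambda$.
\end{proof}

\begin{corollary}\label{cor:main}
Suppose that a translation is assigned to every program. Let $S(m)$ and $T(m)$ be the largest size and refutation length that occur for programs of size at most $m$.
\begin{enumerate}
\item If $S(m)=m^{O(1)}$, then $T(m)=\Omega(m^2/\log^{26}m)$.
\item If $S(m)\le2^{m^{o(1)}}$, then $T(m)\ge m^{2-o(1)}$.
\item For fixed $0<\varepsilon\le1$ and all large $m$, $T(m)\le m^{2-\varepsilon}$ implies $S(m)>2^{m^{\varepsilon/27}}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\lambda=\lceil\log\max(m,S(m))\rceil$ for the first two claims, and with $\lambda=\lceil m^{\varepsilon/27}\rceil$ for the third.
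\end{proof}

By Proposition~\ref{prop:rank} the exponent $2$ is optimal. By Proposition~\ref{prop:lf} the restriction on size cannot be dropped.

\section{Discussion}\label{sec:disc}

Only crisp answer sets were used, and these are the classical answer sets of $P_{m,\lambda}$. The theorem therefore applies to classical normal programs as well. By varying the terms we can also apply it to several kinds of solver.

\emph{Mixed integer programming} is the back end suggested in \cite{JSVD12} for \L ukasiewicz programs. Take as terms the variables and the partial sums of each row, arranged in a binary tree. Tightening a bound by means of a row with $t$ nonzero entries then takes $O(t)$ lines, and rounding the bound of an integer variable takes one. Hence, for any formulation of polynomial size, bound tightening must in the worst case process rows of total length $\Omega(m^2/\log^{26}m)$ to refute one blocked loop.

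\emph{Clause learning} does not escape the bound as long as the derived clauses are short. Consider a translation into CNF of polynomial size. Take as terms its clauses and all clauses with at most $\omega$ literals. There are $m^{O(\omega)}$ of them, and a resolution step has two premises. So resolution refutations whose derived clauses have width $m^{o(1)}$ need $m^{2-o(1)}$ lines in the worst case.

The theorem also says something about \emph{monotone circuits}. Take a circuit of binary AND and OR gates that computes $\goal$ from the guards of $P_{m,\lambda}$. A certificate for a rejected input is a set of gates and inputs of value $0$ that contains the output, both arguments of each of its OR gates, and one argument of each of its AND gates. Use the crisp answer sets as models, and the atoms and gates as terms. A certificate for the input that disables exactly $R^-(L_y)$ becomes a refutation of $A_y$ once we add $\goal\ge1$ and $\bot$. So if the circuit has at most $2^\lambda-m$ gates, some rejected input has only certificates of size more than $m^2/\lambda^{26}-2$.

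There are limits to what has been shown. The theorem concerns the worst case of one task, the refutation of a blocked loop, and does not bound the total running time of arbitrary solvers. It also requires that all terms come from a set of limited size that is fixed before the loop is known. This excludes the simplex method, which forms new linear combinations, and the learning of long clauses. It also excludes the procedure of \cite{JSVD12}, which builds the term $\max_{r\in R^-(L)}B(r)$ after seeing $L$. Within reasoning about bounds, the theorem shows that access to exponentially many such terms is necessary for a polynomial saving. We have not tried to optimize the exponent $26$.

\section{Related Work}\label{sec:related}

Loop formulas were introduced in \cite{LZ04} and carried over to FASP in \cite{JSVD12}. Rank encodings exist for SAT \cite{Jan06}, difference logic \cite{Nie08} and mixed integer programming \cite{LJN12}. Alviano and Pe\~naloza \cite{AP15} use ordered completion to translate FASP programs into satisfiability modulo theories. The inferences that solvers draw from unfounded sets are studied in \cite{GS13,DW13}.

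The closest lower bound for ASP is that of Lifschitz and Razborov \cite{LR06}. It asks for logical equivalence without new atoms, whereas ours asks for short refutations, so neither result implies the other. Bessiere, Katsirelos, Narodytska and Walsh \cite{BKNW09} bound the size of encodings with strong unit propagation by means of monotone circuits. An argument about size alone cannot give our result. By Proposition~\ref{prop:rank}, a fuzzy theory of linear size already refutes every blocking by propagation.

Several ingredients of the proof come from circuit complexity. Raz and McKenzie \cite{RM99} proved depth lower bounds for derivability in Horn programs, using pyramid-shaped derivations and many copies of each node. Our ribbon is of the same kind. Garg, G\"o\"os, Kamath and Sokolov \cite{GGKS20} proved a lifting theorem for the size of monotone circuits, including circuits with real values. Lovett, Meka, Mertz, Pitassi and Zhang \cite{LMMPZ22} showed how to base such arguments on the spread lemma. Lemma~\ref{lem:transfer} combines the treatment of nested sets in the former paper with the full range argument of the latter. Those lifting theorems count all gates of a circuit. Here we count only the lines used for a single input, out of a supply that may be exponentially larger. This is the purpose of Section~\ref{sec:lower}.

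Eppstein \cite{Epp23} proved lower bounds for shortest path algorithms that relax edges in a fixed order. The idea of sending one long path repeatedly through a rearrangeable network appears there. In our setting the order is chosen separately for each loop, and the quantities being updated are arbitrary.

\section{Conclusion}\label{sec:concl}

We have shown that translations of fuzzy answer set programs face a trade-off between their size and the number of steps in which reasoning about bounds refutes a blocked loop. Linear size suffices for quadratically many steps. No choice of connectives, truth degrees or auxiliary atoms improves on this by a polynomial factor in the worst case, unless the size grows to $2^{m^{\Omega(1)}}$. Loop formulas achieve linearly many steps by being exponentially numerous. This gives an unconditional reason for generating them on demand, even though compact translations exist.

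\end{document}
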